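\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\mb}{\overline{m}}

\begin{document}

\title{Efficient Topologies and the Exact Price of Stability of Strategic Networks with Localized Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individuals in a social network profit both from their own contacts and from bridging contacts who do not know each other. Vallam, Subramanian, Narayanam, Narahari and Narasimha modeled these incentives by a network formation game with localized payoffs. They showed that its price of stability is $1$ in part of the parameter space, gave a lower bound of $1/2$ in a further part, and left two conjectures on efficient networks. We determine the price of stability of this game exactly, for every number $n\ge4$ of players and all parameters for which it is defined. It equals $1$ outside an explicit window whose width is of order $1/n$, and its infimum is $1-1/(2\lceil n/2\rceil)$. For $n\ge 4$ we prove the first conjecture, prove the second for even $n$, and correct its threshold for odd $n$. We then let the bridging benefit scale with any nonnegative, nondecreasing, concave function of the degree, and show that the price of stability, when defined, is at least $1-1/n$. This bound is best possible for even $n\ge4$, and it fails for large $n$ under every superlinear power of the degree. The main tool is a sharp inequality between the total bridging benefit of a graph and its number of missing links.
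\end{abstract}

\section{Introduction}

Many social and economic networks are built by their own members, who weigh the value of each contact against the cost of keeping it. Part of this value comes from bridging: a person whose contacts are not linked to one another controls the exchange between them \cite{burt}. A new link can therefore help its two ends while harming their common neighbors. It is natural to ask how much total utility is lost when links are chosen selfishly.

Vallam et al.\ \cite{vallam} studied this question in the game of \emph{network formation with localized payoffs} (NFLP). A link gives each of its ends a benefit $\delta$ at a cost $c$. A node of degree $d$ also earns $d\delta^2$ times the fraction of pairs of its neighbors that are not linked. The equilibrium notion is pairwise stability \cite{jw}, and a network is efficient if it maximizes the sum of payoffs. The \emph{price of stability} (PoS) \cite{anshelevich} is here the utility of the best pairwise stable network divided by that of an efficient network, so it is at most $1$. These notions depend on $\delta$ and $c$ only through
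\[
t=\frac{\delta-c}{\delta^2}.
\]

In this paper we compute the PoS of NFLP for every $n\ge4$ and every $t>-1$. (For $t\le-1$ the optimal utility is zero and the ratio is undefined.) With $h=\lceil n/2\rceil$, stability and efficiency are in conflict precisely when $1<t<h/(h-1)$, and even then less than a $1/n$ fraction of the optimal utility is lost. We also show that the guarantee $\PoS\ge1-1/n$ survives when the factor $d$ in the bridging benefit is replaced by any nonnegative, nondecreasing, concave function of $d$.

\subsection{Relevant Work}

The closest work is \cite{vallam}. Its main theorem states that $\PoS=1$ for $-1<t\le1/3$ and for $t>2$. For $1/3<t\le1$ it proves $\PoS>1/2$, and it remarks, without details, that a similar bound holds up to $t=2$. The obstacle is that the efficient networks are not identified for $1/3<t\le2$. Two conjectures are made about them, in which the Tur\'an graph means the balanced complete bipartite graph.
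\begin{itemize}
\item \emph{Conjecture 1 of \cite{vallam}.} The Tur\'an graph is efficient for $1/3<t\le1$.
\item \emph{Conjecture 2 of \cite{vallam}.} For $0<t\le2$, (i) the complete graph is efficient if $t>n/(n-2)$, and (ii) the Tur\'an graph is efficient if $t<n/(n-2)$.
\end{itemize}
The same paper suggests scaling the bridging benefit by a general increasing function of the degree, but analyzes only the linear case. Conference and journal versions appeared as \cite{vallamcase,vallamjournal}; our comparisons and numbering are based on the arXiv text. We know of no earlier resolution of either conjecture.

Jackson and Wolinsky \cite{jw} began the study of the tension between pairwise stability and efficiency. Bridging incentives were modeled by Goyal and Vega-Redondo \cite{goyal}, by Kleinberg et al.\ \cite{kleinberg}, and by Buskens and van de Rijt \cite{buskens}, in whose model balanced complete bipartite networks also play the central role. Brautbar and Kearns \cite{brautbar} consider the opposite incentive, under which players seek high clustering. The payoffs in these models differ from those of NFLP.

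The efficiency results of \cite{vallam} use the triangle bound of Nordhaus and Stewart \cite{ns}, after the degrees that appear in denominators are replaced by $n-1$. Near the Tur\'an graph this replacement loses a factor of about two. We keep the degrees and argue one link at a time. Two ingredients are classical. The first, which also underlies \cite{ns}, is that adjacent nodes of degrees $a$ and $b$ have at least $a+b-n$ common neighbors. The second is the use of $a/b+b/a\ge2$ on each link, familiar from proofs of the friendship paradox. Sums of local weights over links also appear in the localized extremal theorems of Malec and Tompkins \cite{malec}.

\subsection{Our Contributions}

All results below assume $n\ge4$. A \emph{scaling function} is the function of the degree that multiplies the bridging benefit. It is \emph{admissible} if it is nonnegative, nondecreasing, concave and not identically zero.
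\begin{itemize}
\item \emph{Section~\ref{sec:stable}: Pairwise Stable Networks.} After setting up the model in Section~\ref{sec:model}, we extend the stability conditions for the complete and Tur\'an graphs to general scaling functions.
\item \emph{Section~\ref{sec:efficient}: Efficient Networks.} For every admissible scaling function, we prove that the Tur\'an graph uniquely maximizes the bridging benefit per missing link. This identifies the point at which the complete graph replaces it as the efficient network. Conjecture~1 follows. Conjecture~2 holds for even $n$, while for odd $n$ the correct threshold is $(n+1)/(n-1)$.
\item \emph{Section~\ref{sec:pos}: Price of Stability.} Theorem~\ref{thm:exact} gives the exact PoS of NFLP. Theorem~\ref{thm:concave} gives $\PoS\ge1-1/n$ for every admissible scaling function, whenever the PoS is defined. Theorem~\ref{thm:powers} shows that, among the powers $d^p$ with $p>0$, the worst-case PoS tends to $1$ exactly when $p\le1$.
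\end{itemize}

\section{The Model of Network Formation with Localized Payoffs}\label{sec:model}

A network is a simple undirected graph $G$ on $n$ nodes. Unless stated otherwise, $n\ge4$. We write $m(G)$ for the number of links and $\mb(G)=\binom n2-m(G)$ for the number of missing links. Node $i$ has degree $d_i$, and there are $\sigma_i$ links among its neighbors.

\emph{Bridging:} Put $\rho_i=1-\sigma_i/\binom{d_i}{2}$ if $d_i\ge2$. Put $\rho_i=0$ if $d_i\le1$, since such a node bridges nothing; this agrees with Example~1 of \cite{vallam}.

\emph{Payoffs:} Given $\delta,c\in(0,1)$ and a scaling function $f:\{0,1,2,\dots\}\to[0,\infty)$, node $i$ receives $d_i(\delta-c)+f(d_i)\rho_i\delta^2$. NFLP is the case $f(d)=d$. We measure payoffs in units of $\delta^2$, which affects neither stability nor efficiency nor the PoS. The payoff of node $i$ and the utility of the network are then
\begin{equation}\label{eq:utility}
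u_i(G)=td_i+f(d_i)\rho_i,\qquad u(G)=2t\,m(G)+B(G),\qquad\text{where } B(G)=\sum_i f(d_i)\rho_i .
\end{equation}
Every real $t$ occurs: take $\delta$ small and $c=\delta-t\delta^2$.

\subsection{Stability and Efficiency in the Game}

Forming a link requires the consent of both ends, and either end may delete it. Accordingly, $G$ is \emph{pairwise stable} if no node strictly gains by deleting one of its links, and no missing link would strictly benefit one end without strictly harming the other. It is \emph{efficient} if it maximizes $u$. When $\max_G u(G)>0$, we set
\[
\PoS=\frac{\max\{u(G):G\text{ is pairwise stable}\}}{\max_G u(G)} .
\]
Uniqueness of a network is always meant up to isomorphism.

Let $k=\lfloor n/2\rfloor\ge2$ and $h=\lceil n/2\rceil$. We write $K_n$ for the complete graph and $T=K_{k,h}$ for the Tur\'an graph. For both parities of $n$,
\begin{equation}\label{eq:counts}
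m(T)=kh,\qquad \mb(T)=k(h-1),\qquad u(K_n)=2tk(2h-1).
\end{equation}

\begin{example}\label{ex:six}
Take $f(d)=d$, $n=6$, $\delta=0.5$ and $c=0.2$, so that $t=1.2$. Each node earns $3t+3=6.6$ in $T$ and only $5t=6$ in $K_6$. Yet $T$ is not pairwise stable, because two nodes on the same side can link and earn $4t+2=6.8$ each. Theorem~\ref{thm:exact} will show that the PoS here is exactly $6/6.6=10/11$.
\end{example}

\subsection{Concave Scaling Functions}

\begin{definition}[Admissible Function]
A scaling function $f\ge0$ is \emph{admissible} if it is nondecreasing, its increments $f(d+1)-f(d)$ are nonincreasing, and it is not identically zero.
\end{definition}

For such an $f$, the ratio $f(d)/d$ is positive and nonincreasing on $d\ge1$. Hence $f(d)/(d-1)$ is strictly decreasing on $d\ge2$. Define
\[
\beta=f(h)-f(h-1),\qquad \alpha=f(h)-\beta h .
\]
By concavity,
\begin{equation}\label{eq:tangent}
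f(d)\le\alpha+\beta d\quad\text{for all }d\ge0,\qquad\text{with equality for }d\in\{k,h\}.
\end{equation}
Here $\beta\ge0$ and $\alpha\ge f(0)\ge0$, and they are not both zero. Also $B(T)=kf(h)+hf(k)=\alpha n+2\beta kh$. The efficiency threshold will turn out to be
\begin{equation}\label{eq:tau}
\tau=\frac{B(T)}{2\mb(T)}=\frac{kf(h)+hf(k)}{2k(h-1)}\ \ge\ \frac{f(h)}{h-1}\ >0,
\end{equation}
where the first inequality uses $f(k)/k\ge f(h)/h$. For $f(d)=d$ we have $\alpha=0$, $\beta=1$ and $\tau=h/(h-1)$.

\section{Topologies of Pairwise Stable Networks}\label{sec:stable}

We need stability conditions for $K_n$ and $T$. For $d\ge2$ define
\[
\theta(d)=f(d)-\frac{d-1}{d+1}f(d+1),\qquad\text{and let}\quad\theta^*=\min\{\theta(k),\theta(h)\}.
\]
For $f(d)=d$ we have $\theta(d)=1$ for all $d$. In that case the two sufficient conditions for stability below are Propositions~2(a) and~1 of \cite{vallam}, and the uniqueness of $K_n$ is asserted there in the discussion of the simulations.

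\begin{proposition}\label{prop:complete}
Let $f\ge0$ be any scaling function. If $t\ge0$, then $K_n$ is pairwise stable. If $t>0$ and $t>\theta(d)$ for all $2\le d\le n-2$, then it is the only pairwise stable network.
\end{proposition}

\begin{proof}
After a node of $K_n$ deletes a link, its neighbors still form a clique. Its payoff therefore changes by $-t\le0$.

For the second claim, let a node $i$ of degree $d\le n-2$ in any network acquire a new link. If $d\le1$, it gains at least $t>0$. If $d\ge2$, the number of unlinked pairs among its neighbors does not fall, so the new value of $\rho_i$ is at least $\rho_i\binom d2/\binom{d+1}2=\rho_i\frac{d-1}{d+1}$. The node then gains at least $t-\rho_i\theta(d)$, which is positive because $0\le\rho_i\le1$. Thus every missing link strictly benefits both of its ends.
\end{proof}

\begin{proposition}\label{prop:turanstable}
Let $f$ be admissible and $t\ge-\beta$. Then $T$ is pairwise stable if and only if $t\le\theta^*$. Moreover,
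\begin{equation}\label{eq:thetabound}
\theta^*\ge\frac{B(T)}{2kh}>0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1 (deleting a link).} A node of degree $d\in\{k,h\}$ that deletes a link loses at least $t+f(d)-f(d-1)\ge t+\beta\ge0$.

\emph{Step 2 (adding a link).} A missing link joins two nodes on the same side, of equal degree $d$. The new neighbor is adjacent to all $d$ old ones, so each end gains exactly $t-\theta(d)$. Each side has at least two nodes, so both $d=k$ and $d=h$ occur. This proves the equivalence.

\emph{Step 3 (the bound).} For $d\in\{k,h\}$ we have $d+1\le k+2\le2k$. By \eqref{eq:tangent} and $n\le2h$,
\[
\theta(d)\ge\alpha+\beta d-\frac{d-1}{d+1}\bigl(\alpha+\beta(d+1)\bigr)
=\beta+\frac{2\alpha}{d+1}\ge\beta+\frac{\alpha}{k}\ge\frac{\alpha n+2\beta kh}{2kh}=\frac{B(T)}{2kh}.\qedhere
\]
\end{proof}

\section{Characterization of Topologies of Efficient Networks}\label{sec:efficient}

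Throughout this section $f$ is admissible. We first prove an extremal inequality and then derive the efficient networks from it.

\subsection{Bridging Benefits and Missing Links in a Graph}

Our aim is the inequality $B(G)\le2\tau\,\mb(G)$. We distribute both sides over the links of $G$, in such a way that the comparison on a link involves only the degrees of its ends. For integers $1\le a,b\le n-1$, put
\[
x(a,b)=\begin{cases}1&\text{if }a+b\le n,\\[2pt] \dfrac{n-1-b}{a-1}&\text{if }a+b>n.\end{cases}
\]
In the second case $a,b\ge2$. The two expressions agree when $a+b=n$ and $a\ge2$. Define the symmetric functions
\[
L(a,b)=\frac{f(a)}{a}\,x(a,b)+\frac{f(b)}{b}\,x(b,a),\qquad
R(a,b)=\frac{n-1-a}{a}+\frac{n-1-b}{b}.
\]

\begin{lemma}\label{lem:link}
For $1\le b\le a\le n-1$ we have $L(a,b)\le\tau R(a,b)$. Equality is possible only if $(a,b)$ is $(h,k)$, $(h,h)$ or $(n-1,n-1)$.
\end{lemma}

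\begin{proof}
\emph{Case 1: $a+b\le n$.} Let $S=1/a+1/b$ and $S_0=n/(kh)$. Then
\[
S\ge\frac1{n-b}+\frac1b=\frac{n}{b(n-b)}\ge S_0,
\]
and $S=S_0$ only for $(a,b)=(h,k)$. We have $R(a,b)=(n-1)S-2$, and \eqref{eq:tangent} gives $L(a,b)\le\alpha S+2\beta$. At $S_0$ these expressions take the values
\[
(n-1)S_0-2=\frac{2\mb(T)}{kh}>0,\qquad \alpha S_0+2\beta=\frac{B(T)}{kh}.
\]
So the function $(\alpha S+2\beta)/((n-1)S-2)$ equals $\tau$ at $S_0$. On $S\ge S_0$ its derivative has the sign of $-2\alpha-2\beta(n-1)<0$. Hence $L\le\tau R$, strictly unless $(a,b)=(h,k)$.

\emph{Case 2: $a+b>n$ and $b\ge h$.} By \eqref{eq:tau}, $f(d)/(d-1)\le\tau$ for $d\ge h$, strictly for $d>h$. Therefore
\begin{align*}
L(a,b)&=\frac{f(a)}{a-1}\cdot\frac{n-1-b}{a}+\frac{f(b)}{b-1}\cdot\frac{n-1-a}{b}\\
&\le\tau\left(\frac{n-1-b}{a}+\frac{n-1-a}{b}\right)
=\tau\left(R(a,b)-\frac{(a-b)^2}{ab}\right)\le\tau R(a,b).
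\end{align*}
Equality in the last step requires $a=b$. Equality in the preceding inequality then requires $a=h$ or $a=n-1$.

\emph{Case 3: $a+b>n$ and $b\le h-1$.} Here $2\le b\le(n-1)/2$. Fix $b$, and let $z$ range over the integers with $n-b\le z\le n-1$. All of them exceed $n/2$. On this range, including its left endpoint,
\begin{align*}
zL(z,b)&=\frac{f(z)}{z-1}\,(n-1-b)+\frac{f(b)}{b(b-1)}\,z(n-1-z),\\
zR(z,b)&=n-1+z\,\frac{n-1-2b}{b}.
\end{align*}
Both terms of the first expression are strictly decreasing in $z$, and the second expression is nondecreasing in $z$. Thus $z\bigl(\tau R(z,b)-L(z,b)\bigr)$ is strictly increasing. It is nonnegative at $z=n-b$ by Case~1, so it is positive at $z=a>n-b$.
\end{proof}

\begin{proposition}\label{prop:bridge}
Every graph $G$ on $n\ge4$ nodes satisfies
\[
B(G)\le2\tau\,\mb(G),
\]
with equality if and only if $G$ is $T$ or $K_n$.
\end{proposition}

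\begin{proof}
\emph{Step 1 (the inequality).} For adjacent nodes $i$ and $j$, let $q_{ij}$ be the number of neighbors of $i$, other than $j$, that are not adjacent to $j$. If $d_i\ge2$, then
\begin{equation}\label{eq:q}
q_{ij}\le\min\{d_i-1,\ n-1-d_j\}=(d_i-1)\,x(d_i,d_j).
\end{equation}
The sum of $q_{ij}$ over the neighbors $j$ of $i$ counts each unlinked pair of neighbors twice. Hence
\[
\rho_i=\sum_{j\sim i}\frac{q_{ij}}{d_i(d_i-1)}\le\sum_{j\sim i}\frac{x(d_i,d_j)}{d_i}.
\]
The resulting bound on $\rho_i$ also holds when $d_i\le1$, since then $\rho_i=0$. Multiply by $f(d_i)$, sum over $i$, and apply Lemma~\ref{lem:link} to each link. This gives
\begin{equation}\label{eq:chain}
B(G)\le\sum_{\{i,j\}\in E(G)}L(d_i,d_j)\le\tau\sum_{\{i,j\}\in E(G)}R(d_i,d_j)
=\tau\sum_{i:\,d_i\ge1}(n-1-d_i)\le2\tau\,\mb(G).
\end{equation}

\emph{Step 2 (equality).} Both sides vanish for $K_n$, and they agree for $T$ by the definition of $\tau$. Conversely, suppose that equality holds throughout \eqref{eq:chain}. Then $G$ has no isolated node, and the degrees on each link form one of the three pairs in Lemma~\ref{lem:link}. In particular all degrees are at least $2$, and $d_i+d_j\ge n$ on every link.

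Since $f(d_i)>0$, equality also holds in \eqref{eq:q}. So $q_{ij}=n-1-d_j$ on every link, which means that every other node is adjacent to $i$ or to $j$. It follows that being equal or non-adjacent is an equivalence relation. Thus $G$ is complete multipartite, with at least two parts.

Note that $n-1>h$. If some node has degree $n-1$, then so do all of its neighbors, and $G=K_n$. Otherwise all degrees are at most $h$, so every part has at least $k$ nodes. As $3k>n$, there are exactly two parts, and $G=T$.
\end{proof}

\subsection{Determining the Efficient Graph}

\begin{proposition}\label{prop:efficient}
Let $f$ be admissible and $n\ge4$.
\begin{itemize}
\item[(a)] If $-\beta<t<\tau$, then $T$ is the unique efficient graph. It is also efficient at $t=-\beta$.
\item[(b)] If $t=\tau$, then the efficient graphs are exactly $T$ and $K_n$.
\item[(c)] If $t>\tau$, then $K_n$ is the unique efficient graph.
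\end{itemize}
\end{proposition}

\begin{proof}
Let $D(G)=2\tau\,\mb(G)-B(G)$. By Proposition~\ref{prop:bridge}, $D(G)\ge0$, with equality exactly for $T$ and $K_n$. From \eqref{eq:utility},
\begin{equation}\label{eq:gap}
u(K_n)-u(G)=2(t-\tau)\,\mb(G)+D(G),
\end{equation}
which gives (b) and (c).

Now let $-\beta\le t<\tau$. Subtracting the case $G=T$ of \eqref{eq:gap} from the general case yields
\[
u(T)-u(G)=2(\tau-t)\bigl(m(G)-kh\bigr)+D(G).
\]
This is positive whenever $m(G)\ge kh$ and $G\ne T$. If instead $m(G)<kh$, then $\rho_i\le1$ and \eqref{eq:tangent} give
\[
u(G)\le\alpha n+2(t+\beta)\,m(G)\le\alpha n+2(t+\beta)kh=u(T).
\]
The second inequality is strict when $t>-\beta$.
\end{proof}

\begin{corollary}\label{cor:conj}
In NFLP with $n\ge4$, Conjectures~1 and~2(i) of \cite{vallam} are true. Conjecture~2(ii) is true for even $n$. For odd $n$ it fails exactly when $\frac{n+1}{n-1}<t<\frac{n}{n-2}$.
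\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:efficient} with $\beta=1$ and $\tau=h/(h-1)>1$. This threshold equals $n/(n-2)$ for even $n$, and equals $(n+1)/(n-1)<n/(n-2)$ for odd $n$.
\end{proof}

For instance, $n=5$, $\delta=0.5$ and $c=0.1$ give $t=1.6<5/3$, and yet $u(K_5)=32>31.2=u(T)$.

\section{Price of Stability (PoS) of the Model}\label{sec:pos}

We now combine the two preceding sections, starting with the original game.

\begin{theorem}\label{thm:exact}
Consider NFLP, that is, $f(d)=d$, with $n\ge4$ players. Let $h=\lceil n/2\rceil$ and $t=(\delta-c)/\delta^2$. The PoS is defined if and only if $t>-1$, and then
\[
\PoS=\begin{cases}
\left(1-\dfrac1{2h}\right)\dfrac{2t}{1+t}&\text{if }1<t<\dfrac{h}{h-1},\\[10pt]
1&\text{otherwise.}
\end{cases}
\]
Its infimum over $\delta$ and $c$ is $1-\frac1{2h}$, and this infimum is not attained.
\end{theorem}

\begin{proof}
Every graph has $u(G)\le2(1+t)m(G)$, and $u(T)=2(1+t)kh$. So the optimal utility is positive exactly when $t>-1$. Recall that $\beta=1$, $\theta\equiv1$ and $\tau=h/(h-1)$.

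For $-1<t\le1$, the graph $T$ is efficient by Proposition~\ref{prop:efficient} and pairwise stable by Proposition~\ref{prop:turanstable}. For $t>1$, the only pairwise stable network is $K_n$, by Proposition~\ref{prop:complete}. It is efficient when $t\ge\tau$. When $1<t<\tau$, the efficient graph is $T$, and \eqref{eq:counts} gives
\[
\PoS=\frac{u(K_n)}{u(T)}=\frac{2tk(2h-1)}{2(1+t)kh}=\left(1-\frac1{2h}\right)\frac{2t}{1+t}.
\]
This is strictly increasing in $t$ and tends to $1-\frac1{2h}$ as $t$ decreases to $1$.
\end{proof}

Table~\ref{tab:pos} compares Theorem~\ref{thm:exact} with the earlier results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Parameter range}&\textbf{Efficient}&\textbf{Best stable}&\textbf{PoS in \cite{vallam}}&\textbf{Exact PoS}\\
\hline
$-1<t\le1/3$&$T$&$T$&$1$&$1$\\
$1/3<t\le1$&$T$&$T$&$>1/2$&$1$\\
$1<t<h/(h-1)$&$T$&$K_n$&similar bound, no proof given&$\frac{(2h-1)t}{h(1+t)}$\\
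$h/(h-1)\le t\le2$&$K_n$&$K_n$&similar bound, no proof given&$1$\\
$t>2$&$K_n$&$K_n$&$1$&$1$\\
\hline
\end{tabular}
\smallskip
\caption{NFLP with $n\ge4$ players. At $t=h/(h-1)$ the graph $T$ is efficient as well.}\label{tab:pos}
\end{table}

\emph{Remark:} The assumption $n\ge4$ is needed, both here and in the bounds quoted from \cite{vallam}. For $n=3$ and $0<t<1$, the path has utility $4t+2$. Every missing link benefits both ends, so the only pairwise stable network is the triangle, of utility $6t$. The PoS then tends to $0$ with $t$.

The next result shows that the near-optimality of the best stable network does not depend on linear scaling.

\begin{theorem}\label{thm:concave}
Let $f$ be admissible, let $n\ge4$, and let $\delta,c$ be such that the optimal utility is positive.
\begin{itemize}
\item[(i)] A pairwise stable network exists, and $\PoS\ge1-1/n$.
\item[(ii)] If $n$ is even or $t\ge-\beta$, then $\PoS<1$ if and only if $\theta^*<t<\tau$.
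\end{itemize}
\end{theorem}

\begin{proof}
Since $\theta^*$ and $\tau$ are positive, the following four cases partition the values of $t$.

\emph{Case 1: $t\ge\tau$.} The graph $K_n$ is pairwise stable and efficient, by Propositions~\ref{prop:complete} and~\ref{prop:efficient}. So $\PoS=1$.

\emph{Case 2: $-\beta\le t<\tau$ and $t\le\theta^*$.} The graph $T$ is pairwise stable and efficient, by Propositions~\ref{prop:turanstable} and~\ref{prop:efficient}. So $\PoS=1$.

\emph{Case 3: $\theta^*<t<\tau$.} Now $T$ is the unique efficient graph and is not pairwise stable, so $\PoS<1$. The graph $K_n$ is pairwise stable because $t>0$. By \eqref{eq:thetabound} we have $B(T)<2tkh$, and hence
\[
\PoS\ge\frac{u(K_n)}{u(T)}=\frac{2tk(2h-1)}{2tkh+B(T)}>\frac{2h-1}{2h}\ge1-\frac1n .
\]

\emph{Case 4: $t<-\beta$.} In particular $t<0$. In any network, a node of degree at most $1$ earns at most $0$, and a node of degree $d\ge2$ earns at most $td+f(d)$. Let
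\[
M=\max_{2\le d\le n-1}\bigl(td+f(d)\bigr).
\]
The optimal utility is positive, so $M>0$. Thus no node earns more than $M$ in any network, and the optimal utility is at most $nM$. For $d\ge h-1$ we have $t+f(d+1)-f(d)\le t+\beta<0$. As $k\ge\max\{2,h-1\}$, the maximum $M$ is attained at some $d^*$ with $2\le d^*\le k$.

Take two copies of $\mathbb Z_k$, and join $i$ in the first to $i+1,\dots,i+d^*$ in the second. If $n$ is odd, leave the remaining node isolated. The $2k$ linked nodes have degree $d^*$ and lie in no triangle. Each earns $M$, so none can strictly gain from any change. The isolated node, if present, would earn $t<0$ from a link. The network is therefore pairwise stable, and
\[
\PoS\ge\frac{2kM}{nM}=\frac{2k}{n}.
\]
This is $1$ for even $n$ and $1-1/n$ for odd $n$.
\end{proof}

By Theorem~\ref{thm:exact}, the constant $1-1/n$ cannot be improved for even $n$. For odd $n$, the best constant valid for all admissible $f$ lies between $1-1/n$ and $1-1/(n+1)$. Finally, we show that among power functions the guarantee ends exactly where concavity does.

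\begin{theorem}\label{thm:powers}
Let $f(d)=d^p$ with $p>0$ fixed, and let $\pi_n(p)$ be the infimum of the PoS over all $\delta,c$ for which it is defined.
\begin{itemize}
\item[(i)] If $p\le1$, then $\pi_n(p)\ge1-1/n$ for all $n\ge4$. If $p<1$, then $\pi_n(p)=1$ for all sufficiently large even $n$.
\item[(ii)] If $p>1$, then $\limsup_{n\to\infty}\pi_n(p)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
As $d\to\infty$,
\begin{equation}\label{eq:thetapower}
\theta(d)=d^p-(d-1)(d+1)^{p-1}=(2-p+o(1))\,d^{p-1}.
\end{equation}

(i) The function $f$ is admissible, so the first claim is Theorem~\ref{thm:concave}(i). By \eqref{eq:tau} and \eqref{eq:thetapower}, $\tau=(1+o(1))(n/2)^{p-1}$ and $\theta^*=(2-p+o(1))(n/2)^{p-1}$. For $p<1$ and large $n$ we thus have $\theta^*>\tau$, and Theorem~\ref{thm:concave}(ii) gives the second claim.

(ii) Fix $\kappa$ with $\max\{0,2-p\}<\kappa<1$, and take $t=\kappa n^{p-1}$. By \eqref{eq:thetapower}, there is a constant $d_0$ such that $\theta(d)<\kappa d^{p-1}\le t$ for $d_0\le d\le n$. Since $t\to\infty$, we also have $\theta(d)<t$ for $2\le d<d_0$ once $n$ is large. By Proposition~\ref{prop:complete}, the only pairwise stable network is then $K_n$, whose utility is $(\kappa+o(1))n^{p+1}$.

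Fix an integer $r\ge2$ so large that $y=1-1/r$ satisfies $y^{p-1}>\kappa$. In the balanced complete $r$-partite graph, every node has $d_i=(y+o(1))n$ and $\rho_i=\frac1{r-1}+o(1)=\frac{1-y}{y}+o(1)$. This graph has utility $\bigl(\kappa y+(1-y)y^{p-1}+o(1)\bigr)n^{p+1}$. Consequently
\[
\limsup_{n\to\infty}\pi_n(p)\le\frac{\kappa}{\kappa y+(1-y)y^{p-1}}<1.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

We have determined the efficient networks and the price of stability of NFLP for all $n\ge4$ and all parameters with positive optimal utility. The only loss arises because pairs of players abandon the Tur\'an graph once $t$ exceeds $1$, whereas a planner would keep it until $t=h/(h-1)$. For every admissible scaling function, the best pairwise stable network still attains at least a $1-1/n$ fraction of the optimum.

Several questions remain. For a general admissible $f$ we have bounded, but not computed, the PoS in the window $\theta^*<t<\tau$, and likewise for odd $n$ with $t<-\beta$. The asymptotic value of $\pi_n(p)$ for $p>1$ is also not determined here. Finally, our results concern the best stable network, and they do not say which stable network myopic players will reach. Whether the dynamics simulated in \cite{vallam} always converge is a question raised there that we have not addressed.

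\end{document}
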